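# Convergence for All Responses or Chaos: A Dichotomy for Gaussian-Approximated Belief Propagation on Biological Networks with Generic Data

Claude

*Autonomous unpublished manuscript*

Link weights of a biological network can be inferred from perturbation data by belief propagation with a Gaussian approximation. The convergence condition of Choo and Kim for this algorithm depends on the measured responses of the target node. We ask when one small inverse temperature gives convergence for all responses, as it does for exact belief propagation. For any finite set of at least two weights and almost every data matrix with a given factor graph, this happens if and only if no cycle passes through a variable node of degree at least three. If there is such a cycle, then for almost every data matrix and at every temperature some responses make the iteration chaotic, with orbits of every period. For generic dense data with at least three regulators and four perturbations, suitable responses make an inferred link alternate forever between the extreme weights from nearly all initial messages. For the three-node network of Choo and Kim, we find the sharp threshold in the limit of a large sparsity penalty.

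## 1. Introduction

Perturbation biology [1, 2] builds signaling networks by treating link weights as discrete random variables. Their marginal probability mass functions (PMFs) are approximated by belief propagation (BP). To make BP affordable, the joint contribution of all regulators but one is replaced by a Gaussian with the same mean and variance [1, 3]. This approximation also underlies relaxed BP in compressed sensing [4].

Choo and Kim [5] proved convergence of the resulting scheme for a network with three nodes and two perturbations. Their condition involves the inverse temperature $\beta$, the sparsity penalty $\lambda$, the data of the regulators, and the responses of the target. For fixed $\beta$ and $\lambda$, it fails once the responses are large.

This dependence on the responses is unexpected. After the linearization used in [1, 5], the responses enter the posterior only through functions of a single weight. Exact BP therefore converges for small $\beta$ whatever the responses are [6, 7]. On a single cycle, which is the factor graph of [5], it converges for every $\beta$ [8]. The convergence conditions for BP with Gaussian priors do not involve the observations either [9]. Is the dependence in [5] a loss in the estimates, or a property of the algorithm?

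Related work does not decide this question. For approximate message passing on a fixed matrix, [10] proves global convergence with damping for Gaussian priors and local stability for strictly convex penalties. An instability caused by large random matrices with nonzero mean is analyzed in [11]. Chaos has been observed numerically in turbo decoding [12].

In this paper we answer the question for networks of any size with generic regulator data. If no cycle of the factor graph passes through a variable node of degree at least three, a small $\beta$ works for all responses (Theorem 4, which needs no genericity). Otherwise, for almost every data matrix, no $\beta$ works: an open set of responses produces several fixed points, orbits of every period, and positive topological entropy (Theorem 8). These responses are large and specially chosen, and we do not claim that they are typical of experiments.

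For generic dense data with at least three regulators and four perturbations, the failure is visible in the inferred network (Theorem 11). For the network of [5] with nonzero data, the largest admissible $\beta$ is asymptotic to an explicit constant divided by $\lambda$ (Theorem 12). Section 4 gives an example that can be checked by hand.

## 2. Preliminaries

The incoming weights of different target nodes are inferred separately, so we fix one target with $N$ candidate regulators and $M$ perturbations. Let $x_{aj}$ be the datum of regulator $j$ in perturbation $a$, and put $X=(x_{aj})$. The *response* $y_a$ is $\tanh^{-1}$ of the datum of the target. As the target data range over $(-1,1)^M$, the vector $y$ ranges over $\mathbb R^M$.

Weights lie in a finite set $W\subset\mathbb R$ with $|W|\ge2$, smallest element $w_-$ and largest element $w_+$. The prior $\pi$ is a positive PMF on $W$. In [5], $M=N=2$, $W=\{-1,0,1\}$ and $\pi(w)\propto e^{-\lambda w^2}$.

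The factor graph $G$ has an edge $(j,a)$ between variable $j$ and factor $a$ when $x_{aj}\ne0$. We write $\partial j$ and $\partial a$ for the sets of neighbors. A variable is *light* if it has degree two and *heavy* if it has degree at least three.

A *state* $P$ assigns to each edge a PMF $P_{ja}$ on $W$, with mean $m_{ja}$ and variance $V_{ja}$. For $\beta>0$ put

$$
s_{aj}=\sum_{i\in\partial a\setminus j}x_{ai}m_{ia},\qquad
\kappa_{aj}=\Big(1+2\beta\sum_{i\in\partial a\setminus j}x_{ai}^2V_{ia}\Big)^{-1},
$$

$$
\rho_{aj}(w)=\exp\{-\beta\kappa_{aj}(y_a-x_{aj}w-s_{aj})^2\}.
$$

The iteration $P^{(n+1)}=\Phi(P^{(n)})$ and the approximate marginals $B_j$ are given by

$$
\Phi(P)_{ja}\propto\pi\prod_{c\in\partial j\setminus a}\rho_{cj},\qquad
B_j(P)\propto\pi\prod_{c\in\partial j}\rho_{cj}. \tag{1}
$$

These are equations (14), (34) and (35) of [5], written for a general network.

We call $\Phi$ *globally convergent* if all orbits converge to one and the same state. Our object of study is

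$$
\beta_*(X)=\sup\{\beta_0\ge0:\ \Phi\text{ is globally convergent for all }0<\beta<\beta_0\text{ and all }y\in\mathbb R^M\}.
$$

"Almost every $X$ with graph $G$" refers to Lebesgue measure on the nonzero entries.

*Remark 1.* For exact BP with the factors $\exp\{-\beta(y_a-\sum_jx_{aj}w_j)^2\}$, the analogous threshold is always positive. We recall the argument of [7]. Changing $\log P_{ic}$ in a direction $f$ changes the logarithm of the exact message from $c$ to $j$ at the rate $\mathbb E(f(w_i)\mid w_j)$. For two values of $w_j$, the logarithm of the ratio of the conditional laws has oscillation at most

$$
\Lambda_{cj}=2\beta(w_+-w_-)^2|x_{cj}|\sum_{i\in\partial c\setminus j}|x_{ci}|.
$$

Their total variation distance is thus at most $\tanh(\Lambda_{cj}/4)$. Hence exact BP contracts the oscillations of differences of log-messages if

$$
\max_{(j,a)}\sum_{c\in\partial j\setminus a}(|\partial c|-1)\tanh(\Lambda_{cj}/4)<1. \tag{2}
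$$

This condition contains neither $y$ nor $\pi$.

## 3. Results

### 3.1. Fields and Variances of the Messages

For $H\in\mathbb R$ and $U:W\to\mathbb R$, let $Q_{H,U}$ be the PMF proportional to $\pi(w)e^{Hw+U(w)}$. Put $z_c=2\beta y_c$ and $g_{cj}=x_{cj}z_c\kappa_{cj}$. Expanding the square in $\rho_{cj}$ gives $\Phi(P)_{ja}=Q_{H_{ja},U_{ja}}$, where

$$
H_{ja}=\sum_{c\in\partial j\setminus a}g_{cj},\qquad
U_{ja}(w)=-\beta\sum_{c\in\partial j\setminus a}\kappa_{cj}\big(x_{cj}^2w^2+2x_{cj}s_{cj}w\big). \tag{3}
$$

Likewise $B_j=Q_{H_j,U_j}$, with the sums taken over all of $\partial j$. We call $H$ the *field*. The terms $U$ are bounded and do not depend on $y$.

Let $\gamma_\pm$ be the distance from $w_\pm$ to the rest of $W$. Define $\gamma(H)=\gamma_+H$ for $H\ge0$ and $\gamma(H)=\gamma_-|H|$ for $H\le0$.

**Lemma 2.** *For each $\bar U>0$ there is $K=K(W,\pi,\bar U)\ge1$ such that, if $\|U\|_\infty\le\bar U$, then*

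$$
K^{-1}e^{-\gamma(H)}\le\operatorname{Var}Q_{H,U}\le Ke^{-\gamma(H)}.
$$

*Moreover, $1-Q_{H,U}(w_\pm)\le Ke^{-\gamma(H)}$ when $\pm H\ge0$. The first partial derivatives of $Q_{H,U}$ in $H$ and $U$ are at most $Ke^{-\gamma(H)}$ in absolute value.*

*Proof.* By symmetry, let $H\ge0$, and write $Q=Q_{H,U}$. For $w\ne w_+$, the ratio $Q(w)/Q(w_+)$ is at most a constant times $e^{-\gamma(H)}$. For the second largest weight it is also at least a positive constant times $e^{-\gamma(H)}$. In particular, $Q(w_+)$ is bounded below.

The variance is $\frac12\sum_{w,w'}(w-w')^2Q(w)Q(w')$. The derivative of $Q(w)$ when the exponent moves in a direction $f$ is $\sum_{w'\ne w}Q(w)Q(w')(f(w)-f(w'))$. All the assertions follow. □

A large response thus has two opposite effects. It amplifies changes of the incoming variances through $z_c\kappa_{cj}$. It also makes the outgoing message exponentially insensitive, unless another large term cancels it in $H_{ja}$. Such a cancellation needs a heavy variable.

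### 3.2. A Sufficient Condition for Convergence for All Responses

In this subsection $\beta\le1$. The letters $C$ and $\nu$ denote positive constants that depend only on $X,W,\pi$ and may change from line to line.

We use nested enclosures of the messages, as in [7, Section III-E]. Let $\Omega^0$ be the set of all states and put

$$
\Omega^{n+1}=\prod_e\operatorname{conv}\{\Phi(P)_e:P\in\Omega^n\}.
$$

These compact convex sets decrease to a nonempty product $\Omega=\prod_e\Omega_e$, and $\Omega^n$ contains the $n$th term of every orbit. So $\Phi$ is globally convergent if every $d_e=\operatorname{diam}\Omega_e$ is zero. Define

$$
\delta_{aj}=\sum_{i\in\partial a\setminus j}d_{ia},\qquad
t_{aj}=(1+|z_a|)\delta_{aj},\qquad
\eta_{ja}=\min_\Omega\gamma(H_{ja}).
$$

**Lemma 3.** *We have $\nu|z_c|\le|g_{cj}|\le C|z_c|$, the oscillation of $g_{cj}$ on $\Omega$ is at most $Ct_{cj}$, and*

$$
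d_{ja}\le C\beta e^{-\eta_{ja}}\sum_{c\in\partial j\setminus a}t_{cj}. \tag{4}
$$

*Proof.* We have $\nu\le\kappa_{cj}\le1$. Both $\kappa_{cj}$ and $U_{ja}$ are $C\beta$-Lipschitz in each message on which they depend. This gives the first two assertions.

By uniform continuity, $\operatorname{diam}\Phi(\Omega^n)_e\to\operatorname{diam}\Phi(\Omega)_e$. Taking a convex hull preserves the diameter, so $d_e\le\operatorname{diam}\Phi(\Omega)_e$. Now (4) follows from Lemma 2 and the mean value theorem on segments in $\Omega$. □

**Theorem 4.** *If no cycle of $G$ passes through a heavy variable, then $\beta_*(X)>0$.*

*Proof.* Call a variable a *connector* if it lies on no cycle. Every edge at a connector is a bridge, and every other variable is light. Call the components left after deleting the connectors *blocks*.

We show that, for small $\beta$, every edge $(j,a)$ at a connector satisfies

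$$
d_{ja}\le C\beta e^{-\nu|z_a|}\delta_{aj}, \tag{5}
$$

$$
\delta_{aj}\le e^{-\nu|z_a|}d_{ja}. \tag{6}
$$

*Step 1 (a connector).* Suppose that (6) holds for all edges $(j,c)$ with $c\ne a$. We prove (5) for $(j,a)$. If $j$ has degree one, then $d_{ja}=0$. Otherwise put $t=\sum_{c\in\partial j\setminus a}t_{cj}$. For $c\ne a$, (6) and (4) give

$$
t_{cj}\le Ce^{-\nu|z_c|}d_{jc}\le C\beta e^{-\nu|z_c|-\eta_{jc}}(t_{aj}+t).
$$

The first inequality gives $t\le C$. Summing the second gives $t\le t_{aj}$ for small $\beta$. Another use of (4) yields

$$
d_{ja}\le C\beta(1+|z_a|)\delta_{aj}\sum_{c\in\partial j\setminus a}e^{-\eta_{ja}-\eta_{jc}-\nu|z_c|}. \tag{7}
$$

Since $t\le C$, the field $H_{ja}$ has bounded oscillation, so $|H_{ja}|\le C(1+\eta_{ja})$ throughout $\Omega$. Evaluate the identity

$$
g_{aj}=H_{jc}-H_{ja}+g_{cj}
$$

at a state where $\gamma(H_{jc})=\eta_{jc}$. This gives $|z_a|\le C(1+\eta_{ja}+\eta_{jc}+|z_c|)$. Each exponential in (7) is therefore at most $Ce^{-\nu|z_a|}$, and (5) follows.

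*Step 2 (a block).* Let $E_{\mathcal B}$ be the set of edges whose factor lies in a block $\mathcal B$. Let $(j,a)\in E_{\mathcal B}$ with $j$ a connector, and suppose that (5) holds for all other connector edges in $E_{\mathcal B}$. We prove (6) for $(j,a)$.

If $i$ is a variable of $\mathcal B$ with neighbors $c$ and $c'$, then $H_{ic'}=g_{ci}$. Lemma 3 gives $d_{ic'}\le C\beta e^{-\nu|z_c|}\delta_{ci}$. Together with (5), this shows that every $e\in E_{\mathcal B}\setminus\{(j,a)\}$ satisfies

$$
d_e\le C\beta e^{-\nu|z_c|}\delta_{ci}
$$

for some edge $(i,c)\in E_{\mathcal B}$. Let $\Sigma$ be the sum of these $d_e$. The term $d_{ja}$ can occur in $\delta_{ci}$ only when $c=a$, so

$$
\Sigma\le C\beta\big(\Sigma+e^{-\nu|z_a|}d_{ja}\big).
$$

For small $\beta$ we obtain $\delta_{aj}\le\Sigma\le e^{-\nu|z_a|}d_{ja}$.

*Step 3 (induction).* Delete the bridge $(j,a)$. Define the size of assertion (5) as the number of nodes in the component of $j$, and that of (6) as the number in the component of $a$. Steps 1 and 2 derive each assertion from assertions of smaller size. There are finitely many assertions, so all of them hold for $\beta$ below a positive constant independent of $y$.

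Finally, repeat Step 2 without excluding an edge. The sum $\Sigma$ over all of $E_{\mathcal B}$ satisfies $\Sigma\le C\beta\Sigma$, so it vanishes for small $\beta$. Every edge belongs to some $E_{\mathcal B}$, and hence $\Omega$ is a point. □

*Remark 5.* Theorem 4 covers two perturbations with any number of regulators and any finite weight set. In particular, for small $\beta$ the network of [5] needs no restriction on the responses.

### 3.3. Chaos on All Other Factor Graphs

We use the Poincaré–Miranda theorem [13].

**Theorem 6.** *Let $f$ be a continuous map from a product of $d$ compact intervals to $\mathbb R^d$. Suppose that, for each $r$, we have $f_r\le0$ on one of the two faces defined by the $r$th coordinate and $f_r\ge0$ on the other. Then $f$ has a zero.*

Assume that some cycle passes through a heavy variable. Consider all oriented cycles

$$
j_0,a_1,j_1,a_2,\dots,a_k,j_k=j_0
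$$

with $j_0$ heavy. Among those with the least $k$, choose one that minimizes

$$
\sum_{i:\ j_i\text{ light}}\gamma(x_{a_ij_i}). \tag{8}
$$

Put $a_{k+1}=a_1$. The *forward edges* are $e_i=(j_i,a_{i+1})$, with $e_k=e_0$. A factor is *low* if it is $a_i$ for a light $j_i$. In particular, $a_k$ is not low.

An edge $(j,a)$ that is not forward and has $|\partial j|\ge2$ is *soft* if all factors in $\partial j\setminus a$ are low, and *hard* otherwise. We say that $(i,c)$ *feeds* $(j,a)$ if $c\in\partial j\setminus a$ and $i\in\partial c\setminus j$. Put

$$
L_{ja}(v)=\sum_{c\in\partial j\setminus a}x_{cj}v_c.
$$

A vector $v\in\mathbb R^M$ is *admissible* if it vanishes exactly at the low factors, $L_e(v)=0$ for forward $e$, and $L_e(v)\ne0$ for hard $e$.

**Lemma 7.** *For almost every $X$ with graph $G$, the following hold.*

*(i) The cycle has no chord. In particular, the only forward edge feeding $e_i$ is $e_{i-1}$.*

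*(ii) If $e=(j,c)$ is soft, then $\partial j=\{c,a_l\}$ for a low factor $a_l$. We write $l(e)=l$ and $r_e=\gamma(x_{a_lj})/\gamma(x_{a_lj_l})$.*

*(iii) If a soft edge $e$ feeds $e_i$, where $1\le i\le k$, then either $l(e)\ge i$, or $l(e)=i-1$ and $r_e>1$.*

*(iv) There is an admissible vector.*

*Proof.* (i) The variable at the end of a chord would be heavy and would lie on a shorter cycle.

(ii) Suppose that $j$ is heavy. Then it has two low neighbors, so $k\ge3$. By (i), a heavy variable on the cycle has at most one low neighbor, so $j$ is off the cycle. Together with the shorter arc between two of its low neighbors, it forms a cycle with at most $\lfloor k/2\rfloor+1<k$ variables. This is a contradiction.

(iii) By excluding finitely many hyperplanes, we may assume that the numbers $\gamma(x_{aj})$, $j\in\partial a$, are distinct for each $a$. Let $e=(j,c)$ and $l=l(e)\le i-1$. By (i), either $c=a_i$ or $c$ is off the cycle. If $j$ were on the cycle, we would have $c=a_i$ and $j=j_{i-1}$, and $e$ would be forward. So $j$ is off the cycle.

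Replace the arc from $a_l$ to $j_i$ by the path $a_l,j,c,j_i$. This gives a cycle through $j_0$ with $k-(i-1-l)$ variables, so $l=i-1$. If $c\ne a_i$, then $j_i$ is heavy and does not contribute to (8). The replacement therefore changes (8) by $\gamma(x_{a_lj})-\gamma(x_{a_lj_l})$. This number is nonnegative by minimality and is not zero.

(iv) Put $v_c=1$ for all factors off the cycle, and

$$
v_{a_i}=-\frac1{x_{a_ij_i}}\sum_{c\in\partial j_i\setminus\{a_i,a_{i+1}\}}x_{cj_i}.
$$

Then $L_{e_i}(v)=0$. As a rational function of $X$, an entry $v_a$ vanishes identically exactly when $a$ is low.

Let $(j,a)$ be hard. If $j$ is off the cycle, then $v$ does not depend on column $j$, so $L_{ja}(v)\not\equiv0$. If $j=j_i$, then

$$
L_{ja}(v)=x_{a_{i+1}j_i}v_{a_{i+1}}-x_{aj_i}v_a,
$$

and $v$ does not depend on $x_{a_{i+1}j_i}$. This expression vanishes identically only if both $a$ and $a_{i+1}$ are low. But then $a=a_i$, the variable $j_i$ is light, and the edge is soft.

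There are finitely many cycles, so it suffices to exclude the zeros of finitely many nonzero rational functions. □

**Theorem 8.** *Suppose that a cycle of $G$ passes through a heavy variable. For almost every $X$ with graph $G$, there is an edge $e$ with the following property. For every $\beta>0$, every prior $\pi$ and every $0<\varepsilon<1/2$, there is a nonempty open set of responses for which every sign sequence $\omega\in\{+,-\}^{\mathbb N}$ is realized by an orbit:*

$$
P_e^{(n)}(w_{\omega_n})>1-\varepsilon\qquad(n\ge0).
$$

*If $\omega$ has period $p$, the orbit can be chosen with period $p$. In particular, $\Phi$ has at least two fixed points, orbits of every least period, and topological entropy at least $\log2$.*

*Proof.* Take $X$ and $v$ as in Lemma 7. We construct boxes that are stretched across one another, in the manner of covering relations [14].

*Step 1 (coordinates).* A variable of degree one always sends $\pi$, and we fix its message at this value. Put

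$$
\sigma_c=1+2\beta\operatorname{Var}(\pi)\sum_{i\in\partial c,\ |\partial i|=1}x_{ci}^2,\qquad
\zeta_c=\frac{z_c}{\sigma_c},\qquad b_{ci}=\frac{2\beta x_{ci}^2}{\sigma_c}.
$$

Choosing $y$ is equivalent to choosing $\zeta$. On all other edges write $P_e=Q_{H_e,U_e}$, and regard $(H_e,U_e)$ as free coordinates. Then (3) defines a continuous map $\Psi:(H,U)\mapsto(H',U')$ whose orbits give orbits of $\Phi$. Its fields are

$$
H'_{ja}=\sum_{c\in\partial j\setminus a}\frac{x_{cj}\zeta_c}{1+D_{cj}},\qquad
D_{cj}=\sum_{i\in\partial c\setminus j,\ |\partial i|\ge2}b_{ci}V_{ic}. \tag{9}
$$

Fix $\bar U$ strictly larger than the supremum of all $|U'_e(w)|$, and take $K$ from Lemma 2.

*Step 2 (responses).* For a large number $R$, put

$$
R_0=R,\qquad R_i=e^{2R_{i-1}}\quad(1\le i<k),\qquad T=e^{2R_{k-1}}.
$$

For $1\le i\le k$, let $h_i=x_{a_ij_i}R_i/\gamma(x_{a_ij_i})$ if $j_i$ is light, and $h_i=0$ if it is heavy. Set

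$$
\theta_i=b_{a_ij_{i-1}}e^{-R_{i-1}},\qquad
A_i=h_i+Tx_{a_ij_i}v_{a_i},\qquad
\zeta_{a_i}=\frac{(1+\theta_i)A_i}{x_{a_ij_i}}.
$$

For factors off the cycle, set $\zeta_c=Tv_c$. Thus $\zeta=Tv+o(T)$ as $R\to\infty$.

*Step 3 (boxes).* Fix $0<\alpha<1$ such that $(1-\alpha)r_e>1$ whenever $r_e>1$. A *box* is defined by $\|U_e\|_\infty\le\bar U$ and the following conditions.

- For hard $e$: $|H_e-TL_e(v)|\le T|L_e(v)|/2$.
- For soft $e=(j,c)$ with $l=l(e)$: $H_e$ has the sign of $x_{a_lj}$, and $|\gamma(H_e)-r_eR_l|\le\alpha r_eR_l$.
- For $0\le i<k$: $H_{e_i}$ has a prescribed sign, and $|\gamma(H_{e_i})-R_i|\le\log(4K)$. The sign is that of $h_i$ if $j_i$ is light, and may be chosen freely if $j_i$ is heavy.

Each box is a product of compact intervals. All estimates below are uniform on the boxes as $R\to\infty$.

By Lemma 2, all $D_{cj}$ tend to zero. Hence $H'_e=TL_e(v)+o(T)$ for hard $e$. For soft $e$, the field $H'_e$ has the prescribed sign and $\gamma(H'_e)=(1+o(1))r_eR_{l(e)}$. So, for large $R$, every coordinate other than the forward fields is mapped into the interior of its interval.

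*Step 4 (stretching).* Let $1\le i\le k$. By Lemmas 2 and 7, every hard or soft edge feeding $e_i$ has variance $o(e^{-R_{i-1}})$. Therefore

$$
D:=D_{a_ij_i}=b_{a_ij_{i-1}}V_{e_{i-1}}+o(\theta_i),
$$

and $D_{cj_i}=o(\theta_i)$ for every neighbor $c$ of $j_i$ off the cycle. Such neighbors exist only if $j_i$ is heavy, and then $|A_i|$ is a positive constant times $T$. Substituting into (9) and using $L_{e_i}(v)=0$, we obtain

$$
H'_{e_i}=h_i+A_i\Big\{\frac{\theta_i-D}{1+D}+o(\theta_i)\Big\}. \tag{10}
$$

On the face $\gamma(H_{e_{i-1}})=R_{i-1}-\log(4K)$, Lemma 2 gives $D\ge4\theta_i$. On the opposite face it gives $D\le\theta_i/4+o(\theta_i)$. For large $R$, the brace in (10) is thus below $-\theta_i/2$ on one face and above $\theta_i/2$ on the other.

If $j_i$ is light, then $\theta_i|A_i|$ has order $e^{R_{i-1}}$, while the interval for $H_{e_i}$ contains $h_i$ and has bounded length. If $j_i$ is heavy, then $\theta_i|A_i|$ has order at least $e^{R_{k-1}}$, while both possible intervals lie within $O(R_{k-1})$ of $h_i=0$. In either case, the two faces are sent strictly to opposite sides of every allowed interval for $H_{e_i}$.

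Fix such a large $R$. The conclusions of Steps 3 and 4 are strict inequalities on compact sets, so they hold for an open set of responses.

*Step 5 (orbits).* Choose any boxes indexed by $n\in\mathbb Z/p\mathbb Z$. On their product consider the equations

$$
\Psi(H^{(n)},U^{(n)})-(H^{(n+1)},U^{(n+1)})=0.
$$

Pair the equation for $H_{e_i}^{(n+1)}$ with the coordinate $H_{e_{i-1}}^{(n)}$. Pair every other equation with its own coordinate at time $n+1$. By Steps 3 and 4, Theorem 6 applies and gives a periodic orbit through the chosen boxes. By compactness, every infinite sequence of boxes is also followed by an orbit.

Take $e=e_0$, and prescribe the sign $\omega_n$ for its field at time $n$. Lemma 2 gives $P_e^{(n)}(w_{\omega_n})\ge1-4K^2e^{-R}$, which exceeds $1-\varepsilon$ for large $R$. The $2^n$ sign words of length $n$ give orbit segments separated by at least $1-2\varepsilon$. This proves the entropy bound. □

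Theorems 4 and 8 give our main result.

**Corollary 9.** *For every factor graph $G$ and almost every $X$ with graph $G$, we have $\beta_*(X)>0$ if and only if no cycle of $G$ passes through a variable of degree at least three.*

*Remark 10.* For generic dense data with $N\ge2$, the threshold is positive with two perturbations and zero with three or more. Damping or reordering the updates preserves their fixed points, so it cannot restore global convergence. By Remark 1, the failure at small $\beta$ is caused by the Gaussian approximation.

### 3.4. Oscillation of the Inferred Network

Theorem 8 concerns a message, and its orbits need not be attracting. For dense data, the failure reaches the marginals and can affect nearly all initial states.

**Theorem 11.** *Let $M\ge4$ and $N\ge3$. For almost every $X\in\mathbb R^{M\times N}$ and all $\beta>0$, $\pi$ and $0<\varepsilon<1/2$, the following hold.*

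*(a) There are responses for which every sign sequence $\omega$ has an orbit with $B_3(P^{(n)})(w_{\omega_n})>1-\varepsilon$ for all $n$. The orbit can be chosen with period $p$ if $\omega$ has period $p$.*

*(b) There are responses and a set of initial states of normalized Lebesgue measure greater than $1-\varepsilon$ from which $B_3(P^{(n)})$, $n\ge1$, gives probability greater than $1-\varepsilon$ alternately to $w_+$ and to $w_-$.*

*Proof.* All variables are heavy, no edge is soft, and $\zeta=z$. We use the cycle with $j_i=a_i=i$ for $i=1,2$, so that $e_1=(1,2)$ and $e_2=e_0=(2,1)$.

*Step 1 (one more cancellation).* For almost every $X$ there is an admissible $v$ with

$$
\sum_cx_{c3}v_c=0. \tag{11}
$$

To see this, put $v_c=1$ for $c\ge4$, and solve (11) and $L_{e_1}(v)=L_{e_2}(v)=0$ for $v_1,v_2,v_3$. The solution is rational in $X$. It therefore suffices to find one $X$ for which the system is nonsingular and its solution is admissible.

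Start with $X$ and $v$ from the proof of Lemma 7(iv). Let $u$ solve $L_{e_1}(u)=L_{e_2}(u)=0$ with $u_3=1$ and $u_c=0$ for $c\ge4$. Neither vector depends on column 3, and they are not proportional. Since $v$ has no zero entry, we can replace column 3 by a vector with nonzero entries that is orthogonal to $v$ but not to $u$. The system is then nonsingular with solution $v$, and $L_{3a}(v)=-x_{a3}v_a\ne0$. The other forms $L_e$ are unchanged.

*Step 2 (the field of the marginal).* Suppose that $z_c=Tv_c$ for $c\ge3$, that $z_1,z_2=O(T)$, and that all hard edges of $P$ have variance at most $T^{-2}$. Then $\kappa_{cj}=1+O(T^{-2})$ for $c\ge3$, and $\kappa_{i3}=\kappa_{ii}+O(T^{-2})$ for $i=1,2$. By (3) and (11),

$$
H_{e_i}(P)=x_{ii}(z_i\kappa_{ii}-Tv_i)+O(T^{-1}), \tag{12}
$$

$$
H_3(P)=\frac{x_{13}}{x_{11}}H_{e_1}(P)+\frac{x_{23}}{x_{22}}H_{e_2}(P)+O(T^{-1}). \tag{13}
$$

Apply the construction of Theorem 8 with this $v$. Along its orbits, $H_{e_2}=O(R)$, whereas $H_{e_1}$ has order $e^{2R}$ and a freely prescribed sign at each time. Equation (13) and Lemma 2 prove (a).

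*Step 3 (two sets that are exchanged).* For (b), choose $\hat h_1,\hat h_2$ with $\gamma(\hat h_1)=R^2$ and $\gamma(\hat h_2)=R$, where $\hat h_1$ has the sign of $x_{11}v_1$. Put $z_i=Tv_i+\hat h_i/x_{ii}$ for $i=1,2$, and $z_c=Tv_c$ otherwise. This time we first fix a large $R$ and then let $T\to\infty$.

Let $\mathcal A$ be the set of states in which all variances are at most $T^{-2}$. Let $\mathcal A'$ be the set in which the hard edges satisfy this bound and

$$
(2K)^{-1}\le e^{\gamma(\hat h_i)}V_{e_i}\le2K\qquad(i=1,2).
$$

On both sets all $\kappa_{cj}$ are close to one. Hence $|H_e|\ge T|L_e(v)|/2$ for hard $e$, and the new hard variances are at most $T^{-2}$.

On $\mathcal A$, (12) gives $H_{e_i}=\hat h_i+O(T^{-1})$, so $\Phi(\mathcal A)\subset\mathcal A'$. On $\mathcal A'$ it gives

$$
H_{e_i}=-Tx_{ii}v_i(1-\kappa_{ii})+O(1).
$$

Here $1-\kappa_{11}$ has order $e^{-R}$ and $1-\kappa_{22}$ has order $e^{-R^2}$. Both fields grow linearly in $T$, so $\Phi(\mathcal A')\subset\mathcal A$.

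On both sets, the first term of (13) dominates and can be made as large as we wish. Its signs on the two sets are opposite. By Lemma 2, every orbit that enters $\mathcal A$ alternates as claimed.

*Step 4 (initial states).* For a fixed state $P$,

$$
H_{ja}(P)/T\longrightarrow\sum_{c\ne a}x_{cj}v_c\kappa_{cj}(P).
$$

The summands are nonconstant rational functions of disjoint sets of messages, so the limit is nonzero for almost every $P$. Thus, for almost every $P$, we have $\Phi(P)\in\mathcal A$ for all large $T$. By dominated convergence, the normalized measure of $\Phi^{-1}(\mathcal A)$ tends to one. □

### 3.5. The Sharp Threshold for the Three-Node Network

**Theorem 12.** *Let $M=N=2$, with all $x_{aj}\ne0$. Let $W=\{-1,0,1\}$ and $\pi(w)\propto e^{-\lambda w^2}$. Then*

$$
\lim_{\lambda\to\infty}\lambda\,\beta_*(X)=\frac{3\sqrt3}{\mu},\qquad
\mu=\max\{|x_{11}x_{22}|,\ |x_{12}x_{21}|\}.
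$$

*Proof.* The message on $(j,a)$ determines the next message on $(3-j,3-a)$. So the iteration splits into two loops, each made of two maps. Put $x=x_{aj}$ and $x'=x_{a,3-j}$. A message with moments $(m,V)$ is sent to the PMF proportional to $e^{hw-qw^2}$, where

$$
\kappa=\frac1{1+2\beta x^2V},\qquad h=2\beta\kappa x'(y_a-xm),\qquad q=\lambda+\beta\kappa x'^2.
$$

This defines a self-map $(m,V)\mapsto(m',V')$ of $[-1,1]\times[0,1]$. We have $\partial_hm'=V'$ and $\partial_hV'=c_3$, where $c_3$ is the third central moment.

Let $S(u)=1/(1+e^{-u})$. For $h\ge0$, the mass at $-1$ is at most $e^{-h-q}$, and therefore

$$
V'=S'(h-q)+O(e^{-h-q}),\qquad c_3=S''(h-q)+O(e^{-h-q}). \tag{14}
$$

We have $|S''(u)|\le S'(u)\le e^{-|u|}$. The maximum of $|S''|$ is $1/(6\sqrt3)$. It is attained at the point $u_*>0$ with $S'(u_*)=1/6$, where $S''$ is negative. Using $h\le q+|h-q|$, and symmetry for $h<0$, we obtain uniformly in $h$

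$$
|h|V'\le q+O(1),\qquad |hc_3|\le\frac q{6\sqrt3}+O(1).
$$

*Step 1 (below the threshold).* Fix $\tau<3\sqrt3/\mu$ and let $\beta\le\tau/\lambda$. We have $\partial_mh=O(\beta)$, $\partial_Vq=O(\beta^2)$ and $\partial_Vh=-2\beta x^2\kappa h$. As $\lambda\to\infty$, the absolute values of the entries of the Jacobian are therefore bounded, uniformly in $y,m,V,\beta$, by

$$
\begin{pmatrix}0&C\\0&\tau x^2/(3\sqrt3)\end{pmatrix}+o(1).
$$

The product of the two bounds along a loop has spectral radius at most $(\tau\mu)^2/27+o(1)<1$. So the second iterate of the map on moments is a contraction in a weighted maximum norm. Its unique fixed point is also fixed by the map itself, and $\Phi$ is globally convergent.

*Step 2 (above the threshold).* Fix $\tau>3\sqrt3/\mu$ and let $\beta=\tau/\lambda$. Consider the loop that attains $\mu$. Its two maps involve different responses, and we choose each so that

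$$
2\beta x'y_a=\lambda+u_*+\tau x^2/3.
$$

By (14), $V'$ converges uniformly to $S'(u_*-2\tau x^2(V-1/6))$. This limit fixes $1/6$ with slope $\tau x^2/(3\sqrt3)$. The composition $F$ of the two limits has slope $(\tau\mu)^2/27>1$ there. So, for some small $d>0$,

$$
F(1/6-d)<1/6-d,\qquad F(1/6+d)>1/6+d.
$$

For large $\lambda$, the true composition satisfies these inequalities for every $m$. Theorem 6 gives a fixed point in each of $[-1,1]\times[0,1/6-d]$ and $[-1,1]\times[1/6+d,1]$. It also gives a fixed point of the other loop. Hence $\Phi$ has two fixed points, and $\beta_*(X)\le\tau/\lambda$. □

*Remark 13.* For fixed responses, the condition in [5] holds once $\lambda$ is large enough. Theorem 12 shows that a guarantee for all responses behaves in the opposite way: the admissible range of $\beta$ shrinks like $1/\lambda$.

## 4. Numerical Example

We add a third perturbation to the network of [5].

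*Step 1 (data).* Let $N=2$, $M=3$, $W=\{-1,0,1\}$, $\lambda=1$ and $\beta=2500$. Let all $x_{aj}=0.01$ and $y=(-3,-3,3)$, so that the target data are about $\pm0.995$. The left side of (2) is $2\tanh(1/2)<0.93$. Exact BP therefore converges for these and all other responses.

*Step 2 (fields).* We have $\kappa_{aj}=(1+V_{3-j,a}/2)^{-1}\in[2/3,1]$, and

$$
H_{j1}=150(\kappa_{3j}-\kappa_{2j}),\qquad
H_{j2}=150(\kappa_{3j}-\kappa_{1j}),\qquad
H_{j3}=-150(\kappa_{1j}+\kappa_{2j}).
$$

Each new message is proportional to $e^{hw-qw^2}$, with $|h-H|\le1$ and $4/3\le q\le3/2$. With $r=2e^{-q}\cosh h$, its variance satisfies

$$
\frac r{(1+r)^2}\le V\le e^{q-|h|}+4e^{-2|h|}.
$$

Since $H_{j3}\le-200$, we have $V_{j3}<10^{-80}$ after one iteration.

*Step 3 (oscillation).* Consider the four edges at factors 1 and 2. If their variances are at most $0.005$, then the new messages have $|h|\le1.4$. Thus $0.44<r<1.14$, and the new variances exceed $0.2$. If their variances exceed $0.2$, then $h>12.6$, and the new variances are below $2\cdot10^{-5}$.

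Start from the uninformative state $P_e=\pi$. Then $H_{j1}=H_{j2}=0$. So these four variances exceed $0.2$ at every odd iteration and are below $2\cdot10^{-5}$ at every positive even iteration.

## 5. Conclusions and Future Work

For generic regulator data, the factor graph alone decides whether Gaussian-approximated BP has a range of small $\beta$ that works for all responses. Such a range exists exactly when no cycle passes through a variable of degree at least three. The responses can thus be removed from the convergence condition for the network of [5]. Any extension to generic dense data with at least two regulators and three perturbations must restrict them.

Two questions remain. We have not decided which exceptional matrices, if any, have $\beta_*(X)>0$ despite a heavy variable on a cycle. We have also not tried to minimize the responses in Theorem 8, and it would be useful to know how the smallest response that causes failure depends on $\beta$ and on the graph.
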